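# The Exact Communication Cost of Batch Near-Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A descent through a kd-tree is a dialogue: the index poses tests and the query answers them. We determine how short any dialogue for near-neighbor search can be. One party holds $n$ points in Euclidean space and another holds $m\le n$ queries. They must decide whether some query is within distance $1$ of a point, or every query is at distance at least $c$ from every point. For fixed $c>1$ and public randomness, this costs

$$m\left(\frac{c^4}{(c^2-1)^2}\log_2 n-\log_2 m\right)$$

bits, up to a factor $1\pm\varepsilon$, once the error probability is a small enough constant, the dimension is at least a large enough multiple of $\log n$, and $n$ is large. The lower bound allows any number of rounds, and a constant number suffices. In particular, detecting a close pair between two sets of $n$ points takes $\Theta(n\log n)$ bits at every fixed gap, although detecting an equal pair takes $O(n)$. The lower bound rests on a structure theorem for Gaussian densities whose Fisher information is at most linear in the dimension.

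## KEYWORDS

nearest-neighbor search; closest pair; communication complexity; Fisher information

## 1 MAKING THE SEARCH DIALOGUE SHORT

We study Euclidean near-neighbor search when the data and the queries sit in different places. Alice holds a set $S\subset\mathbb R^d$ of $n$ points and Bob holds a set $Q$ of $m\le n$ queries. For a fixed gap $c>1$, they must answer YES if $|x-q|\le1$ for some $x\in S$ and $q\in Q$, and NO if $|x-q|\ge c$ for all such pairs. This is the decision form of batch search and, for $m=n$, of the bichromatic closest pair problem.

The index of Ram and Sinha [21] routes a query by a data-independent random transform followed by $O(\log n)$ comparisons in a kd-tree. They ask how close the whole query cost can come to that second term. With the transform as shared randomness, the descent is a protocol in which Alice names a threshold and Bob replies with a bit. A batch is cheaper per query, because queries that reach the same node share their earlier replies. Forests, backtracking and hashing are more elaborate dialogues of this kind. We ask for the length of the shortest one.

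For exact matches, interaction removes the logarithm: $O(n)$ bits suffice when $m=n$ [13]. For near matches with a fixed gap, the bounds we know of are $\Omega(n)$ and $O(n\log n)$.

In this paper we close that gap and find the leading constant for every batch size. Put

$$\alpha=1-1/c^2,\qquad \mathsf C(n,m)=m\,(\alpha^{-2}\log_2n-\log_2m).$$

We show that:

- With $O(1)$ rounds and error $o(1)$, $\mathsf C(n,m)+\varepsilon m\log_2n$ bits suffice for all inputs in all dimensions (Theorem 1).
- With any number of rounds and small enough constant error, $\mathsf C(n,m)-\varepsilon m\log_2n$ bits are needed, already in dimension $O(\log n)$ (Theorem 2).
- After a little noise, every Gaussian-space density with Fisher information $J=O(d)$ is close in total variation to a mixture from one fixed dictionary. Its entries have names of length $O(e^{\varepsilon d})$, and those in the mixture have average relative entropy at most $J/2+\varepsilon d$ (Theorem 3).

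**Table 1: Bits needed in high dimension. The last column gives the leading term for small error.**

| Setting | Earlier bounds | This paper |
|---|---|---|
| $m=1$, $c=1+\xi$ near $1$ | $\Theta(\xi^{-2}\log n)$ [1, 16] | $\alpha^{-2}\log_2n$ |
| $m\le n$, fixed $c$ | $\Omega(m\log(2n/m))$ and $O(m\log n)$ | $\mathsf C(n,m)$ |
| $m=n$, fixed $c$ | $\Omega(n)$ [15] and $O(n\log n)$ [16] | $\frac{2c^2-1}{(c^2-1)^2}\,n\log_2n$ |

Section 2 reviews earlier work and fixes notation. Section 3 gives the protocol, Section 4 the lower bound, and Section 5 the structure theorem. Section 6 discusses limitations.

## 2 NEAR-NEIGHBOR SEARCH BETWEEN TWO PARTIES

Protocols have public coins and unlimited computation, and their last bit is the answer. Cost and error are both worst-case over inputs. Four lines of work are closest to ours.

(i) *Set disjointness* is the exact-match version. For $m=n$ it costs $\Theta(n)$ bits [13, 15], but $\Theta(n\log^{(r)}n)$ with $r$ rounds [22]. So a bound for a single message need not survive interaction.

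(ii) *Sketches* use a single message. They include the distance sketches of Kushilevitz, Ostrovsky and Rabani [16], the nearest-neighbor sketches and lower bounds of Indyk and Wagner [14], and distance-sensitive filters without false negatives [11].

(iii) *Interactive lower bounds* are known for one query as $c\to1$ [1]. Hadar, Liu, Polyanskiy and Shayevitz [12] show that interaction does not help in estimating a Gaussian correlation from aligned samples. Our parties do not know which pair, if any, is correlated.

(iv) *Data-dependent hashing* [2, 3] answers queries in time $n^{o(1)}$ with space $n^{\alpha^{-2}+o(1)}$. This exponent is known to be optimal for restricted classes of data structures [2]. Here the same number is shown to be optimal among all protocols.

### 2.1 Why interaction is the difficulty

Give both parties random points. A transcript confines a typical point of Alice to a density $a$ and a typical point of Bob to a density $b$. It can justify NO only if close pairs are rarer under $a$ and $b$ than they were at the start. A short transcript can make both densities concentrate on sets of polynomially small measure, and each party can shape its set in response to the other's. Two sets that small can have almost no close pairs, so their sizes do not decide the matter.

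We use a second property: each set contains a random sample, so no test with a short description distinguishes it from the whole space. Theorem 3 cuts the densities into pieces with short descriptions. We then build tests from sampled pieces, and show that passing them forces close pairs.

Theorem 3 is related to the mixture decompositions of Austin [5] and of Eldan, Lehec and Shenfeld [10]. Those approximate in transportation distance by product measures or Gaussian translates. We need total variation and the sharp constant $1/2$, and we allow more general components. The proof borrows the local stationarity of Langevin dynamics [7] and the trace argument of Arora, Barak and Steurer [4].

### 2.2 Notation and Gaussian facts

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $Z$ denote a standard Gaussian vector. Outside Section 3, densities, integrals and inner products of functions refer to $\gamma$. The noise operator

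$$T_tf(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)$$

has a symmetric kernel $k_t(x,y)\le(1-e^{-2t})^{-d/2}e^{|y|^2/2}$. We have $T_t=e^{-t\mathsf N}$, where $\langle\psi,\mathsf N\psi\rangle=\int|\nabla\psi|^2$ and $\operatorname{tr}e^{-\mathsf N}=(1-1/e)^{-d}$. For a probability density put

$$D(f)=\int f\ln f,\qquad J(f)=4\int|\nabla\sqrt f|^2.$$

We write $W_2$ for the quadratic transportation distance and $A^h$ for the set of points within distance $h$ of $A$. The following facts are standard [6].

- **(G1)** $D(f)\le J(f)/2$ and $\int|x|^2f\le4D(f)+2d$. The function $J(T_tf)$ is nonincreasing in $t$, and $tJ(T_tf)\le D(f)-D(T_tf)\le tJ(f)$.
- **(G2)** $D(f)-D(g)\le W_2(f,g)\sqrt{J(f)}$ [19]. The operator $T_t$ contracts $W_2$, and $\mathrm{KL}(T_t\mu\|T_t\mu')\le W_2(\mu,\mu')^2/4t$.
- **(G3)** $\|T_tf\|_q\le\|f\|_p$ if $q-1=e^{2t}(p-1)>0$. For $t,\lambda>0$ there is $\theta(t,\lambda)>0$, independent of $d$, such that $\langle1_A,T_t1_B\rangle\ge\theta$ whenever $\gamma(A),\gamma(B)\ge\lambda$ [8].
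- **(G4)** For $0\le\phi\le1$ and $\gamma(F)>0$, both $T_t\phi$ and $\sqrt{-2\ln T_t1_F}$ are $(2t)^{-1/2}$-Lipschitz.

## 3 RECENTERING + NOISY COPIES

Bob sends noisy copies of a query $q$. A copy is cheaper when Alice already knows a point $o$ near $q$, even though Bob does not know $o$. The routine `SendCopy`$(o,\sigma,\Delta)$ requires $\sigma\ge|q-o|$. It gives Alice $q+\sigma Z/\sqrt{2\Delta}$ for about $\Delta/\ln2$ bits (Lemma 1).

### 3.1 One query

Alice moves $o$ until $q-o$ has little positive correlation with almost all her remaining candidates. This recentering is inspired by Andoni and Razenshteyn [3]. Assume for now that all points have norm $w$. Let $\xi\ll\eta$ be small constants, and put

$$u=\lceil4w^4/\eta^2\rceil+1,\qquad\Delta_0=(\eta/u)\ln n,\qquad\Delta=\xi\ln n.$$

**Algorithm 1: Alice's treatment of a query $q$.**

1. Set $o\leftarrow0$ and $L\leftarrow S$. Obtain $u$ independent *rough copies* by `SendCopy`$(0,w,\Delta_0)$. Let $z$ be the first.
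2. Repeat $k$ times, while $L\neq\emptyset$:
   - (a) Let $\mathcal K$ be the set of means $\sum_{x\in L}p_xx$ over distributions with all $p_x\le e^\Delta/|L|$.
   - (b) While some $v\in\mathcal K$ has $\langle z-o,v-o\rangle>2\eta$, set $o\leftarrow o+\frac{\eta}{4w^2}(v-o)$ and replace $z$ by the next rough copy.
   - (c) Let $\sigma^2$ be the least multiple of $\eta$ that is at least $w^2+|o|^2-2\langle z,o\rangle+2\eta$. Send it to Bob and obtain $z'\leftarrow$ `SendCopy`$(o,\sigma,\Delta)$.
   - (d) Delete from $L$ every $x$ with $\sigma^2+|x-o|^2-2\langle z'-o,x-o\rangle>1+6\eta$.
3. Flag $q$ if $L\ne\emptyset$.

If the rough copies run out or $\sigma^2\notin(0,5w^2]$, Alice flags $q$ and stops.

### 3.2 Properties of the protocol

**Theorem 1.** *Fix $c>1$ and $\varepsilon>0$. For large $n$, all $1\le m\le n$ and all $d$, there is a protocol with $O(1)$ rounds, error $o(1)$, and cost at most $\mathsf C(n,m)+\varepsilon m\log_2n$.*

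*Proof.* **Preconditioning.** Map each point to $wl^{-1/2}(\cos\langle\omega_j,x\rangle,\sin\langle\omega_j,x\rangle)_{j\le l}$, with public $\omega_j\sim N(0,I/w^2)$ and $l=\lceil\ln^2n\rceil$ [20]. All images have norm $w$. By Hoeffding's inequality, with probability $1-o(1)$ all $nm$ squared distances are within $o(1)$ of their means $2w^2(1-e^{-|x-q|^2/2w^2})$. For a large constant $w$, near pairs then have squared distance at most $1+\eta$, and far pairs at least $c^2-\eta$. Condition on this event.

By Lemma 1, we may analyze Algorithm 1 as if every valid call to `SendCopy` succeeds.

**The rough copies are accurate.** We claim that, with probability $1-o(1)$, the current copy always satisfies

$$|\langle z-q,v\rangle|\le\eta/2\quad\text{for all }v\in\mathcal K\cup\{o\}.\tag{1}$$

Condition on the state when $z$ becomes current. Until $z$ is replaced, $o$ is fixed and $z$ affects the run only through $\sigma$, which has $O(1)$ possible values. For each value, run the remaining rounds with step (b) switched off. This produces $O(1)$ sets $\mathcal K$ that are independent of $z$ and include every set that $z$ can meet.

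For each such set and each real $\lambda$, the entropy inequality gives

$$\lambda\sum p_x\langle Z,x\rangle\le\Delta+\ln\Big(|L|^{-1}\sum_{x\in L} e^{\lambda\langle Z,x\rangle}\Big).$$

Hence $\mathbb E\sup_{\mathcal K}|\langle Z,v\rangle|=O(w\sqrt\Delta)$. The supremum of the left side of (1) therefore has mean $O(w^2\sqrt{\Delta/\Delta_0})\le\eta/4$ for small $\xi$. It is $o(1)$-Lipschitz in $Z$, so Gaussian concentration proves the claim.

Under (1), a move in step (b) has $\langle q-o,v-o\rangle>\eta$ and lowers $|q-o|^2$ by at least $\eta^2/4w^2$. So the copies do not run out. After step (c),

$$\eta\le\sigma^2-|q-o|^2\le4\eta.$$

Moreover $\langle q-o,v-o\rangle\le3\eta$ on $\mathcal K$. Thus all but an $e^{-\Delta}$ fraction of $x\in L$ satisfy $\langle q-o,x-o\rangle\le3\eta$, and these satisfy

$$2\sigma|x-o|\le\sigma^2+|x-o|^2\le|x-q|^2+10\eta.\tag{2}$$

**Pruning.** The statistic in step (d) is Gaussian. Its mean exceeds $|x-q|^2$ by between $0$ and $4\eta$, and its variance is $2\sigma^2|x-o|^2/\Delta$. So a near point survives all rounds with probability $1-o(1)$. A far point satisfying (2) survives a round with probability at most

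$$\exp\left(-\Delta\Big(\frac{|x-q|^2-1-6\eta}{|x-q|^2+10\eta}\Big)^2\right)\le e^{-(\alpha^2-O(\eta))\Delta}.$$

Choose $k$ with $k\Delta=(\alpha^{-2}+O_c(\eta))\ln n$ large enough that $n(2e^{-(\alpha^2-O(\eta))\Delta})^k=o(1)$. A query far from all of $S$ is then flagged with probability $o(1)$. Bob's messages have fixed lengths $\ell_1,\ell_2,\dots$, with sum $(\alpha^{-2}+O_c(\eta))\log_2n$. Alice sends $O(1)$ bits.

**Batching.** Run all queries with the same coins, and group those whose dialogues agree so far. Let $\lambda_i=\ell_1+\dots+\ell_i$. Before Bob's $i$th message there are at most $\min(m,2^{\lambda_{i-1}})$ groups. He names the *set* of at most $m$ pairs (group, next message) that occur. This takes at most

$$m\big[(\lambda_i-\log_2m)_+-(\lambda_{i-1}-\log_2m)_+\big]+O(m)$$

bits. Alice replies once per group. The sum telescopes to $\mathsf C(n,m)+O_c(\eta)m\log_2n$.

**Verification.** For a large constant $C'$, one call `SendCopy`$(0,w,C'\ln n)$ lets Alice estimate all squared distances from a query to within $\eta$, except with probability $n^{-2}$. Alice reports the flagged groups. If more than $\eta m/C'$ queries are flagged, the answer is YES. On a NO input this has probability $o(1)$ by Markov's inequality. Otherwise the flagged queries are verified, at a further cost of $O(\eta m\log n)$. Taking $\eta$ small completes the proof. □

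The routine we used is a case of one-shot sampling [9], in its Poisson form [18].

**Lemma 1.** *If $\sigma\ge|q-o|$, then `SendCopy`$(o,\sigma,\Delta)$ can be implemented with one message of $\lceil(1+\eta)\Delta/\ln2\rceil$ bits and failure probability $O(e^{-\Omega(\eta^2\Delta)})$.*

*Proof.* Let $P$ and $\hat P$ be the Gaussian densities with variance $\sigma^2/2\Delta$ centered at $q$ and $o$. Publicly draw a Poisson process of pairs $(z_j,u_j)$, $u_j>0$, with Lebesgue intensity. Give each pair a random tag of the stated length.

Bob sends the tag of the pair minimizing $u_j/P(z_j)$. This $z_j$ has law $P$, and the minimum is a standard exponential variable. Also $\ln(P/\hat P)(z_j)\sim N(\Delta',2\Delta')$ for some $\Delta'\le\Delta$. So, except with the stated probability, the pair lies in Alice's list $\{j:u_j\le e^{(1+\eta/2)\Delta}\hat P(z_j)\}$. The list has expected size $e^{(1+\eta/2)\Delta}$, so another member has the same tag with probability at most $e^{-\eta\Delta/2}$. □

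## 4 NO DIALOGUE IS SHORTER

**Theorem 2.** *Fix $c>1$ and $\varepsilon_0>0$. There are $\delta>0$ and $C$ such that, for large $n$, all $1\le m\le n$ and all $d\ge C\ln n$, every protocol with error at most $\delta$ has cost at least $\mathsf C(n,m)-\varepsilon_0m\log_2n$.*

Constantly many repetitions reduce error $1/3$ to error $\delta$. So in these dimensions the cost at error $1/3$ is $\Theta_c(m\log n)$.

### 4.1 Pieces and tests

An *$(s,W,\eta)$-piece* is a function $f\ge0$ with $\int f\le1$, together with a set $U_f$, such that

$$T_sf\le W\text{ on }U_f,\qquad T_s1_{U_f}\ge1-\eta\text{ wherever }f>0.$$

A *mixture* is a convex combination. A *test* is a function $\phi:\mathbb R^d\to[0,1]$, and a density $a$ *passes* it if $\int a\phi\le\int\phi+\eta$. The next two lemmas are proved in Section 4.3.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and $s,\tau,\eta>0$, and let $N=\Theta(d)$. For large $d$ there is a family $\mathcal P$ of $(s,e^{(1-\varepsilon/4)N},\eta)$-pieces, with $\ln|\mathcal P|\le e^{\varepsilon N/40}$, that has the following property. If $J(f_0)\le2(1-\varepsilon)e^{2s}N$, then some mixture $\tilde f$ from $\mathcal P$ satisfies $\int\tilde f\ge\varepsilon/4$ and $\int(\tilde f-T_\tau f_0)_+\le\eta$.*

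**Lemma 3.** *Fix $s>0$ and $p\in(0,1)$, and let $\eta$ be small enough in terms of them. For every finite family $\mathcal P$ of $(s,W,\eta)$-pieces with $W\ge1$, there is a family $\mathcal T$ of tests, with $\ln|\mathcal T|=O_\eta(W\ln^2(2W|\mathcal P|))$, that has the following property. Suppose that densities $a,b$ pass all tests in $\mathcal T$, and that mixtures $\tilde a,\tilde b$ from $\mathcal P$ satisfy*

$$\int\tilde a,\ \int\tilde b\ge p,\qquad\int(\tilde a-a)_+,\ \int(\tilde b-b)_+\le\eta.$$

*Then $\langle a,T_sb\rangle\ge\eta$.*

### 4.2 Proof of Theorem 2

**The hard inputs.** Choose $s>0$ with $\alpha^{-2}-\varepsilon_0/4<e^{2s}<\alpha^{-2}$. It suffices to treat $d=\lceil C\ln n\rceil$. Under $P_0$, Alice's points $x_i$ and Bob's points $y_j$ are independent samples of $\gamma$. Under $P_1$, one uniformly random pair is changed so that $y_j=e^{-s}x_i+\sqrt{1-e^{-2s}}Z$.

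The planted squared distance is $(2+o(1))(1-e^{-s})d$, and $1-e^{-s}<1/c^2$. Under $P_0$, all squared distances exceed $2(1-\xi)d$ except with probability $n^2e^{-\xi^2d/4}$. So for large $C$, after rescaling, $P_0$ gives NO inputs and $P_1$ gives YES inputs with probability $1-o(1)$.

Suppose a protocol violates the theorem. Fix its coins so that its errors under $P_0$ and $P_1$ sum to at most $3\delta$. A transcript $\pi$ corresponds to a product set of inputs. Let $a$ and $b$ be the densities, under $P_0$ given $\pi$, of a uniformly chosen point of Alice and of Bob. Then

$$P_1(\pi)=P_0(\pi)\,\langle a,T_sb\rangle.$$

Convexity and superadditivity of relative entropy give $nD(a)+mD(b)\le\ln(1/P_0(\pi))$. With $P_0$-probability at least $3/4$, $\log_2(1/P_0(\pi))$ exceeds the cost by at most $2$. In that case

$$nD(a)+mD(b)\le m\big[(e^{2s}-\varepsilon_0/2)\ln n-\ln m\big].\tag{3}$$

If $\mathcal T$ is a fixed family of tests with $\ln(2|\mathcal T|)=o(m)$, then $a$ and $b$ pass all of them with probability $1-o(1)$. Indeed, $\int b\phi$ is a conditional expectation of the empirical mean of $\phi$. The largest deviation of these empirical means has expectation $O(\sqrt{\ln(2|\mathcal T|)/m})$, and the same holds for $a$.

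We show that (3) and passing a suitable such family imply $\langle a,T_sb\rangle\ge\eta$, for a constant $\eta>0$. Then $P_1(\text{NO})\ge\eta(3/4-3\delta-o(1))$, a contradiction for small $\delta$.

**Parameters.** Take $\varepsilon$ small, $l$ a large integer and $\tau=s/l$. Put $N=\ln m$ if $m\ge n^{1-\varepsilon}$, and $N=\ln n$ otherwise. For $0\le k\le l-5$ let

$$s_k=s-(k+4)\tau,\qquad J_k=2(1-\varepsilon)e^{2s_k}N.$$

Comparison with an integral gives

$$\sum_k\tau J_k\ge(1-\varepsilon)(e^{2s-8\tau}-1)N>(e^{2s}-1-\varepsilon_0/4)N.\tag{4}$$

Let $\eta\le\varepsilon/32$ be small enough for Lemma 3 with $p=\varepsilon/4$ and every $s_k$. Let $\mathcal P_k$ be the family from Lemma 2 for $s_k$.

**Case 1: $m\ge n^{1-\varepsilon}$.** By (3), $D(a)+D(b)$ is at most the right side of (4). Start with $i=j=0$, and write $k=i+j$.

- If $J(T_{(i+1)\tau}a)>J_k$, increase $i$.
- Otherwise, if $J(T_{(j+1)\tau}b)>J_k$, increase $j$.
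- Otherwise stop.

By (G1), each increase lowers $D(T_{i\tau}a)+D(T_{j\tau}b)$ by more than $\tau J_k$. By (4), the process stops at some $k\le l-5$.

Lemma 2 now supplies mixtures for $a'=T_{(i+2)\tau}a$ and $b'=T_{(j+2)\tau}b$. Take as tests all $T_{h\tau}\phi$ with $h\le l$ and $\phi$ a test of Lemma 3 for some $\mathcal P_k$. The logarithm of their number is $O(m^{1-\varepsilon/4+\varepsilon/20})=o(m)$. Lemma 3 gives

$$\langle a,T_sb\rangle=\langle a',T_{s_k}b'\rangle\ge\eta.$$

**Case 2: $m<n^{1-\varepsilon}$.** By (3), $\gamma(a<1/2)=O(D(a))=O(m\ln n/n)$. Put $H=n^{1-\varepsilon/8}/m$. Then

$$\langle a,T_sb\rangle\ge\tfrac12\int\min(T_sb,H)-o(1),$$

so it suffices to show that this integral is at least $\varepsilon/8-o(1)$. If $D(T_sb)\le\ln(n/m)-\varepsilon N/2$, this follows from Markov's inequality and the general bound $\int f(\ln f)_+\le D(f)+1$.

Otherwise, by (3), $D(b)-D(T_sb)$ is at most the right side of (4). By (G1), $J(T_{(k+3)\tau}b)\le J(T_{(k+1)\tau}b)\le J_k$ for some $k$. Lemma 2 gives a distribution of pieces $g\in\mathcal P_k$ for which $\beta=\mathbb E_g[1_{U_g}T_{s_k}g]$ satisfies

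$$\beta\le W=n^{1-\varepsilon/4},\qquad\int\beta\ge\varepsilon/4-\eta,\qquad\int(\beta-T_sb)_+\le\eta.$$

It remains to show that $\int_{\beta>H}\beta\le2\eta+o(1)$.

If $m\le n^{\varepsilon/8}$, then $W\le H$ and no tests are needed. Otherwise let $\hat\beta$ be the empirical version of $\beta$ from $K=\lceil mn^{-\varepsilon/16}\rceil$ sampled pieces. Where $\beta>H$, its relative variance is at most $W/KH\le n^{-\varepsilon/16}$. So for some sample, the set $U=\{\hat\beta\ge H/2\}$ contains $\{\beta>H\}$ up to $\beta$-mass $o(1)$. Also $\gamma(U)\le2/H=o(1)$.

Take as tests the functions $T_s1_U$, over all $k$ and all possible samples. The logarithm of their number is $O(Kn^{\varepsilon/40})=o(m)$. Since $b$ passes them, $\int_U\beta\le\int_UT_sb+\eta\le2\eta+o(1)$. □

### 4.3 Proofs of the two lemmas

*Proof of Lemma 2.* Put $\ell=e^{2s}N$. Theorem 3 below gives a dictionary of the required size and a mixture within $\eta$ of $T_\tau f_0$ in $L^1$, with $\mathbb ED(f)\le(1-0.9\varepsilon)\ell$.

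Replace each entry $f$ by $f'=f\,1[\ln f\le(1-\varepsilon/2)\ell]$. By Markov's inequality, $\mathbb E\int f'\ge0.4\varepsilon-o(1)$. Apply (G3) with $q=1+\xi$ and $\xi=\varepsilon/8$:

$$\int(T_sf')^{1+\xi}\le e^{\xi(1+\xi)(1-\varepsilon/2)N}\le e^{\xi(1-3\varepsilon/8)N}.$$

So $U=\{T_sf'\le e^{(1-\varepsilon/4)N}\}$ satisfies $\int f'\,T_s1_{U^c}\le e^{-\xi\varepsilon N/8}$. Setting $f'$ to zero where $T_s1_U<1-\eta$ loses mass $o(1)$ and produces a piece. □

*Proof of Lemma 3.* We construct a measure on correlated pairs that has constant mass and controlled marginals. Such a measure survives the replacement of $\tilde a,\tilde b$ by $a,b$.

Write $T=T_s$, $\tilde a=\mathbb E_ff$ and $\tilde b=\mathbb E_gg$. For a test $\phi$ define

$$\mathsf A\phi=\mathbb E_f[1_{U_f}T(f\phi)],\qquad\mathsf B\phi=\mathbb E_g[1_{U_g}T(g\phi)].$$

The averaged terms lie in $[0,W]$. Let $\hat{\mathsf A}$ and $\hat{\mathsf B}$ be empirical versions, each from $K=\lceil8W\eta^{-1}\ln(12W|\mathcal P|/\eta)\rceil$ sampled pieces. Write $u\approx v$ if $u\le2v+\eta$ and $v\le2u+\eta$. By the Chernoff bound, an empirical value at a given point fails to be $\approx$ its mean with probability at most $\eta/(6W|\mathcal P|)$.

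Put $R=8/p$. Fix the first sample so that $\mathsf A1\approx\hat{\mathsf A}1$ outside a set $E_A$ with $\int_{E_A}\tilde b\le\eta/W$. Let $Y=\{\hat{\mathsf A}1\le R\}$.

Fix the second sample so that $\mathsf B\phi\approx\hat{\mathsf B}\phi$ for $\phi=1$, $\phi=1_Y$ and all $\phi=1_{U_f^c}$, outside a set $E_B$ with $\int_{E_B}(1+\tilde a)\le\eta/W$. Let $X=\{\hat{\mathsf B}1\le R\}$. By Markov's inequality, $\gamma(X^c),\gamma(Y^c)\le p/8$.

We will use three tests, each determined by the two samples alone. Let $\mathcal T$ collect them over all $|\mathcal P|^{2K}$ pairs of samples. For each such test, $\int\tilde a\phi$ and $\int\tilde b\phi$ are at most $\int\phi+2\eta$.

**Most points have partners.** Let $\theta=\theta(s,p/8)$ be as in (G3), and put $\xi=\theta p/16$ and $X_0=\{\hat{\mathsf B}1_Y<\xi\}$. We claim that $\gamma(X_0)<p/8$.

If not, then $Y_0=\{T1_{X_0}<\theta\}$ has measure less than $p/8$. The test $1_{Y^c\cup Y_0}$ gives $\int_{Y\setminus Y_0}\tilde b\ge p/2$. By the definition of a piece,

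$$\int_{X_0}\mathsf B1_Y\ge\int_{X_0}T(\tilde b1_Y)-\eta\ge\theta p/2-\eta.$$

But this integral is at most $2\xi+\eta+W\gamma(E_B)\le\theta p/8+2\eta$, a contradiction.

**Most partners lie in $U_f$.** For each $x$, let $f_x$ maximize $\hat{\mathsf B}1_{U_f^c}(x)$ among all $f\in\mathcal P$ with $f(x)>0$, and call the maximum $\Psi(x)$. If there is no such $f$, put $\Psi(x)=0$ and $U_{f_x}=\mathbb R^d$. The function

$$\phi(y)=\int k_s(x,y)\,1[y\notin U_{f_x}]\,\gamma(dx)$$

is a test with $\int\phi\le\eta$. Hence

$$\int\mathsf B1_{U_{f_x}^c}(x)\,\gamma(dx)\le\int\tilde b\phi\le3\eta,$$

and so $\int\Psi\le8\eta$. For small $\eta$ this gives $\gamma(\Psi>\xi/16)\le p/8$.

**The measure.** Let $X_1=\{x\in X\setminus X_0:\Psi(x)\le\xi/16\}$. The test $1_{X_1^c}$ gives $\int_{X_1\setminus E_B}\tilde a\ge5p/8-3\eta\ge p/2$. If $x\in X_1\setminus E_B$ and $f(x)>0$, then

$$\mathsf B1_{Y\cap U_f}(x)\ge(\xi-\eta)/2-(\xi/8+\eta)\ge\xi/4.$$

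Let $\nu$ be the measure on $(X_1\setminus E_B)\times Y$ with density

$$\mathbb E_{f,g}\big[f(x)1_{U_f}(y)\,g(y)1_{U_g}(x)\big]\,k_s(x,y)\le\tilde a(x)\tilde b(y)k_s(x,y).$$

Its mass is at least $p\xi/8$. Its first marginal is at most $\tilde a\,\mathsf B1\le3R\tilde a$. Its second marginal is at most $\tilde b\,\mathsf A1$, which is at most $3R\tilde b$ off $E_A$ and has mass at most $\eta$ on $E_A$. Therefore

$$\langle a,Tb\rangle\ge\int\min\Big(1,\frac{a(x)}{\tilde a(x)}\Big)\min\Big(1,\frac{b(y)}{\tilde b(y)}\Big)d\nu\ge\frac{p\xi}8-(6R+1)\eta\ge\eta.\qquad\square$$

## 5 A DICTIONARY FOR SMOOTH DENSITIES

**Theorem 3.** *Fix $M,\tau,\varepsilon>0$. For large $d$ there is a family $\mathcal F$ of probability densities, with $\ln|\mathcal F|\le e^{\varepsilon d}$, that has the following property. For every density $f_0$ with $J(f_0)\le Md$, some distribution on $f\in\mathcal F$ satisfies*

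$$\|T_\tau f_0-\mathbb Ef\|_1\le\varepsilon,\qquad\mathbb ED(f)\le J(f_0)/2+\varepsilon d.$$

By duality, it is enough to find one dictionary entry that comes from a prescribed set. Call a closed set $G$ *$M$-admissible* if it lies in the ball of radius $M\sqrt d$ about the origin and supports a density with $J\le Md$. Let $J_G$ be the infimum of $J$ over densities supported on $G$.

**Lemma 4.** *Fix $M\geq1$ and $\tau,\varepsilon>0$. For large $d$ there is a family $\mathcal F$ of densities, with $\ln|\mathcal F|\le e^{\varepsilon d}$, that has the following property. For every $M$-admissible $G$ there are a probability measure $\sigma$ on $G$ and an $f\in\mathcal F$ with $\|T_\tau\sigma-f\|_1\le\varepsilon$ and $D(f)\le J_G/2+\varepsilon d$.*

*Proof of Theorem 3.* Take the family of Lemma 4 for a large constant $M'$, and add the density $1$. Fix a test $\phi$.

By (G4), there is a finite smooth partition of unity $\sum_j\chi_j^2=1$ with $\sum_j|\nabla\chi_j|^2=O(1)$ and the following supports. The function $\chi_0$ vanishes on the ball of radius $M'\sqrt d/2$. Every other $\chi_j$ is supported in the ball of radius $M'\sqrt d$, on a set where $T_\tau\phi$ varies by at most $\varepsilon$.

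Write $\chi_j^2f_0=p_jh_j$ with $h_j$ a density. Expanding the gradients gives $\sum p_jJ(h_j)\le J(f_0)+O(1)$. By (G1) and Markov's inequality, the indices with $j=0$ or $J(h_j)>M'd$ have total weight at most $\varepsilon$. Assign them the entry $1$. Assign every other index the entry that Lemma 4 gives for the support of $\chi_j$. With weights $p_j$ we obtain

$$\mathbb ED(f)\le J(f_0)/2+2\varepsilon d,\qquad\int\phi\,(T_\tau f_0-\mathbb Ef)\le3\varepsilon.$$

The distributions satisfying the first inequality form a compact convex set. By the minimax theorem, one of them satisfies the second inequality for all tests, so its $L^1$ error is at most $6\varepsilon$. Rescale $\varepsilon$. □

### 5.1 An energy and its near-minimizers

For $0<\kappa\le1/4$ and $0<r\le1$, put $V(x)=\operatorname{dist}(x,G)^2/r^2$ and

$$\mathcal E(f)=\tfrac14J(f)-\kappa D(f),\qquad\Phi_{G,r}(f)=\mathcal E(f)+\int Vf,\qquad\Phi^*_{G,r}=\inf_f\Phi_{G,r}(f).$$

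By (G1), $\mathcal E\ge(1-2\kappa)J/4\ge J/8$. Also $0\le\Phi^*_{G,r}\le J_G/4$.

Let $\mathcal L_\Lambda$ be the set of laws of $X_t$ with $t\le\Lambda$, where $dX=v(X)\,dt+\sqrt2\,dB$, the start $X_0$ is deterministic, $v$ is $\Lambda$-Lipschitz, and $|X_0|,|v(0)|\le\Lambda\sqrt d$.

In the next three lemmas, $d$ is large and $G$ is $M$-admissible.

**Lemma 5.** *For fixed $\Lambda$ and $r$, the laws in $\mathcal L_\Lambda$ have fourth moments $O(d^2)$. They can be covered by $\exp(d^{O(1)})$ balls of $W_2$-radius $r\sqrt d$.*

**Lemma 6.** *For all $M,r,\delta$ there is $\Lambda$ such that some $\mu\in\mathcal L_\Lambda$ has $\Phi_{G,r}(\mu)\le\Phi^*_{G,r}+\delta d$.*

**Lemma 7.** *For all $M,\kappa,\varepsilon$ there is $\delta_0>0$, independent of $r$, such that the following holds for every positive, bounded, continuous density $\rho$. The densities $f$ with*

$$\Phi_{G,r}(f)-\Phi^*_{G,r}+\kappa\,\mathrm{KL}(f\|\rho)\le\delta_0d$$

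*can be covered by $\exp(e^{\varepsilon d})$ sets of $L^1$-diameter $\varepsilon$.*

*Proof of Lemma 4.* Take $\kappa$ small in terms of $M$ and $\varepsilon$. Let $\delta_0$ come from Lemma 7 with $\varepsilon/2$, and take $\delta\le\delta_0/6$ small. Fix constants

$$1=r_0\gg t_1\gg r_1\gg t_2\gg r_2\gg\cdots,$$

each small enough in terms of its predecessors, with $t_1\le\tau$. By the pigeonhole principle, each $G$ has an index $i\le\lceil M/\delta\rceil$ with $\Phi^*_{G,r_i}\le\Phi^*_{G,r_{i-1}}+\delta d$.

**Moving a near-minimizer onto $G$.** Let $\mu$ come from Lemma 6 at scale $r_i$. Then $J(\mu)=O_M(d)$. Let $\sigma$ be the image of $\mu$ under a nearest-point map to $G$, so that $W_2(\mu,\sigma)=O_M(r_i\sqrt d)$. Put $t=t_i$ and $g=T_t\sigma$.

The kernel bound and (G1) give $J(T_{t/2}\sigma)=O_{M,t}(d)$. So by (G2), at times $t/2$ and $t$ the noised versions of $\sigma$ and $\mu$ have relative entropies within $O_{M,t}(r_id)$ of each other. By (G1),

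$$J(g)\le\frac2t\big[D(T_{t/2}\sigma)-D(T_t\sigma)\big]\le J(\mu)+\delta d,\qquad D(g)\ge D(\mu)-\delta d.$$

It follows that

$$\mathcal E(g)\le\Phi^*_{G,r_{i-1}}+3\delta d,\qquad D(g)\le\frac{2\mathcal E(g)}{1-2\kappa}\le\frac{J_G}2+\varepsilon d-1.\tag{5}$$

**Counting the densities $g$.** Label $G$ by the index $i$, a ball of radius $r_i\sqrt d$ from Lemma 5 that contains $\mu$, and the integer part of $\Phi^*_{G,r_{i-1}}$. There are $\exp(d^{O(1)})$ labels. For each label fix one set $G'$ that carries it, with its $\sigma'$ and $g'$.

If $G$ has the same label, then $W_2(\sigma,\sigma')=O_M(r_i\sqrt d)$. Hence

$$\mathrm{KL}(g\|g')=O_M(r_i^2d/t)\le\delta d,$$

$$\frac1{r_{i-1}^2}\int\operatorname{dist}(\cdot,G')^2g\le\frac{W_2(g,\sigma')^2}{r_{i-1}^2}=O_M\Big(\frac{td}{r_{i-1}^2}\Big)\le\delta d.$$

Together with (5), these show that $g$ satisfies the hypothesis of Lemma 7 for $G'$, $r_{i-1}$ and $\rho=g'$. So the densities $g$ arising from all sets $G$ lie in at most $\exp(d^{O(1)}+e^{\varepsilon d/2})$ sets of diameter $\varepsilon$.

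From each set choose one such density $g^\circ$ whose relative entropy is within $1$ of the infimum. Put $T_{\tau-t_i}g^\circ$ in $\mathcal F$. Noise increases neither $L^1$ distance nor relative entropy, so (5) finishes the proof. □

### 5.2 Diffusions and eigenvalues

*Proof of Lemma 5.* By Grönwall's inequality, $X_t$ is an $O(1)$-Lipschitz function of the path $B$ in the supremum norm, and it has norm $O(\sqrt d)$ at $B=0$. This gives the moment bound.

Replace $B$ by its piecewise linear interpolation at $l$ equally spaced times. The mean squared error is $O(d/\sqrt l)$. The result is an $O(1)$-Lipschitz map $\Psi:\mathbb R^{ld}\to\mathbb R^d$ applied to a standard Gaussian vector. Since $\|\nabla\Psi\|_{\mathrm{HS}}^2=O(d)$, truncating its Hermite expansion at degree $k$ has mean squared error $O(d/k)$.

Take $l$ and $k$ to be large constants. The truncations lie in a ball of radius $O(\sqrt d)$ in a Hilbert space of dimension $d^{O(1)}$, whose distance dominates $W_2$. Cover that ball. □

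*Proof of Lemma 6.* Take $f$ with $\Phi(f)\le\Phi^*+1$, so that $J(f)=O_M(d)$. Let $t$ be a small constant. Draw $x\sim f$ and $y=e^{-t}x+\sqrt{1-e^{-2t}}Z$, and put

$$\beta=\ln T_tf(y),\qquad\Gamma=\ln f(x)-\beta,\qquad v=V(x),\qquad U=\frac{\Gamma_+}{4t}-\kappa\beta+v.$$

We have $\mathbb Ee^{-\beta}\le1$ and $\mathbb Ee^{-\Gamma}\le1$. By (G1), $\mathbb E\Gamma_+\le tJ(f)+1$ and $\mathbb E\beta\ge D(f)-tJ(f)$. Thus $\mathbb EU\le\Phi^*+O_M(td)$.

The kernel bound and $|y|^2\le|x|^2+|Z|^2\le2v+2M^2d+|Z|^2$ give

$$U+|Z|^2/8+O_M(d\ln(1/t))\ge\Gamma_+/4t+3v/4\ge0.$$

Apply Markov's inequality to the left side, and use the concentration of $|Z|^2$. With probability bounded below in terms of $M$ and $t$,

$$U\le\Phi^*+O_M(td),\qquad\Gamma\ge-d,\qquad\Gamma_+/t,\ |\beta|,\ v=O_M(d\ln(1/t)).$$

So there is an event $\mathcal A$ of probability $p\ge d^{-4}$ on which $\beta,\Gamma,v$ are within $1$ of fixed values $\beta_0,\Gamma_0,v_0$ that obey these bounds.

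Let $A=\{x:\Pr(\mathcal A\mid x)\ge p/2\}$ and $F=\{\ln T_tf\ge\beta_0-1\}$. Then

$$\gamma(A)\ge e^{-\beta_0-\Gamma_0-o(d)},\qquad\gamma(F)\le e^{1-\beta_0},\qquad T_t1_F\ge p/2\text{ on }A.$$

Put $L^2=(\Gamma_0)_+/t+td$ and $h=2tL$. By (G4), $T_t1_F\ge e^{-tL^2-o(d)}$ on $A^h$. Therefore

$$\gamma(A^h)\le e^{-\beta_0+tL^2+o(d)}\le e^{Lh-t^2d+o(d)}\gamma(A).$$

Lemma 8 below gives $\mu\in\mathcal L_\Lambda$ with $J(\mu)\le L^2+td$ and exponentially small mass outside $A^h$. It follows that $D(\mu)\ge\beta_0-tL^2-o(d)$. With the fourth moment bound, it also follows that $\int V\,d\mu\le(\sqrt{v_0+1}+h/r)^2+o(1)$. Altogether,

$$\Phi(\mu)\le\Phi^*+O_M\big(r^{-2}t\ln(1/t)\big)\,d.$$

Take $t$ small. □

*Proof of Lemma 7.* Consider $H=\mathsf N+V-\kappa\ln\rho-\Phi^*$. Its potential is continuous and bounded below. So its quadratic form defines a self-adjoint operator, and $e^{-tH}$ preserves positivity. For a unit vector $\psi$,

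$$\langle\psi,H\psi\rangle=\Phi(\psi^2)-\Phi^*+\kappa\,\mathrm{KL}(\psi^2\|\rho).$$

This has two consequences. First, $H\ge\mathsf N/2-Md$, so $\operatorname{tr}e^{-2H}\le e^{(2M+1)d}$. Second, by Jensen's inequality,

$$\langle\psi,H\psi\rangle\ge-2\kappa\ln\langle|\psi|,\sqrt\rho\rangle\ge0.\tag{6}$$

Put $\varepsilon'=\varepsilon/4$ and $t^*=1+(2M+1)/(2\kappa\varepsilon')$. For $t\ge1$, let $\psi_t^x\ge0$ be the kernel $e^{-tH}(x,\cdot)$. Its Rayleigh quotient $E_x(t)$ is nonincreasing in $t$, and $\frac d{dt}\ln\|\psi^x_t\|^2=-2E_x(t)$.

If $E_x(t^*)\ge\kappa\varepsilon'd$, then $\|\psi^x_{t^*}\|^2\le e^{-(2M+1)d}\|\psi^x_1\|^2$. Otherwise (6) gives

$$\|\psi^x_{t^*}\|^2\le e^{\varepsilon'd}\langle\psi^x_{t^*},\sqrt\rho\rangle^2=e^{\varepsilon'd}\big(e^{-t^*H}\sqrt\rho\big)(x)^2.$$

Integrating over $x$ yields $\operatorname{tr}e^{-2t^*H}\le1+e^{\varepsilon'd}$. So the eigenvectors with eigenvalue at most $\varepsilon'd/2t^*$ span a space of dimension at most $2e^{\varepsilon d/2}$.

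For each $f$ in the statement, $\sqrt f$ lies within squared distance $2t^*\delta_0/\varepsilon'$ of the unit ball of this space. Take $\delta_0$ small, cover the ball, and use $\|f-g\|_1\le2\|\sqrt f-\sqrt g\|_2$. □

**Lemma 8.** *For all $M\ge1$ and $\varepsilon>0$ there is $\Lambda$ such that the following holds for large $d$. Suppose that $\gamma(A)\ge e^{-Md}$, that $0<h,L\le M\sqrt d$, and that $\gamma(A^h)\le e^{Lh-d/M}\gamma(A)$. Then some $\mu\in\mathcal L_\Lambda$ has $J(\mu)\le L^2+\varepsilon d$ and $\mu(A^h)\ge1-e^{-d/\Lambda}$.*

*Proof.* Put $w=\sqrt d/(10M^2)$. The hypothesis forces $Lh\ge d/M$, so $h\ge10w$. Lasry–Lions regularization [17], followed by mollification, gives a smooth $\varrho$ with

$$|\varrho-\operatorname{dist}(\cdot,A)|\le w,\qquad|\nabla\varrho|\le1,\qquad\|\nabla^2\varrho\|_{\mathrm{op}}=O(1/w).$$

Choose a smooth convex $\varphi$ with $\varphi(z)=Lz$ for $z\le h-3w$, $\varphi(h-w)\ge(M+2)d$, $\varphi'=O_M(\sqrt d)$ and $\varphi''=O_M(1)$. Let $u=-\varphi(\varrho)$, and let $\nu$ be the probability measure proportional to $e^u\gamma$.

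The normalizing constant is at least $e^{-Lw}\gamma(A)$. The set $\{\varrho>h-3w\}$ has unnormalized mass at most $e^{3Lw-d/M}\gamma(A)$ inside $A^h$, and at most $e^{-(M+2)d}$ outside. Since $Lw\le d/(10M)$, its $\nu$-mass is $e^{-\Omega(d)}$. Hence

$$\nu(A^h)\ge1-e^{-\Omega(d)},\qquad J(\nu)\le L^2+o(1).$$

Run the diffusion with drift $\nabla u(x)-x$, which is $O_M(1)$-Lipschitz and preserves $\nu$. Let $\mu_{x,t}$ be its law at time $t$ from the start $x$, and put $I(t)=\mathbb E_{x\sim\nu}\mathrm{KL}(\mu_{x,t}\|\nu)$.

By Girsanov's theorem, $\mathrm{KL}(\mu_{x,1}\|T_1\delta_x)\le\sup|\nabla u|^2/4=O_M(d)$. With the kernel bound and (G1), this gives $I(1)=O_M(d)$. The entropy dissipation identity reads

$$-I'(t)=\mathbb E_{x\sim\nu}\int\Big|\nabla\ln\frac{d\mu_{x,t}}{d\nu}\Big|^2d\mu_{x,t}.$$

So for any fixed $\zeta>0$, this quantity is at most $\zeta d$ at some time $t=O_M(1/\zeta)$. By the triangle inequality, for small $\zeta$,

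$$\mathbb E_{x\sim\nu}J(\mu_{x,t})\le\big(\sqrt{J(\nu)}+\sqrt{\zeta d}\big)^2\le L^2+\varepsilon d/2.$$

Thus $J(\mu_{x,t})\le L^2+\varepsilon d$ with probability bounded below. Since $\mathbb E_x\mu_{x,t}=\nu$ and $\mathbb E_\nu|x|^2=O_M(d)$, for large $\Lambda$ one such $x$ also has $|x|\le\Lambda\sqrt d$ and $\mu_{x,t}(A^h)\ge1-e^{-d/\Lambda}$. □

## 6 CONCLUDING REMARKS

At a fixed gap, in high dimension and with small error, a near-neighbor query costs $\alpha^{-2}\log_2n$ bits to leading order. Batching saves $\log_2m$ bits per query, which is what forgetting the order of the queries saves. Further rounds save nothing more.

These results count bits and not time, so they do not settle the running-time question of [21]. The lower bound converges slowly in $n$, because it uses a long hierarchy of scales. For a fixed error such as $1/3$ we obtain the order of growth but not the constant. It remains to find that constant, to treat gaps that grow with $n$, and to decide whether a tree search with near-linear running time can attain $\mathsf C(n,m)$.

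## REFERENCES

[1] A. Andoni, P. Indyk, and M. Pătraşcu. 2006. On the optimality of the dimensionality reduction method. In *FOCS*.

[2] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

[3] A. Andoni and I. Razenshteyn. 2015. Optimal data-dependent hashing for approximate near neighbors. In *STOC*.

[4] S. Arora, B. Barak, and D. Steurer. 2010. Subexponential algorithms for unique games and related problems. In *FOCS*.

[5] T. Austin. 2020. Multi-variate correlation and mixtures of product measures. *Kybernetika* 56.

[6] D. Bakry, I. Gentil, and M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[7] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and S. Zhang. 2022. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In *COLT*.

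[8] C. Borell. 1982. Positivity improving operators and hypercontractivity. *Math. Z.* 180.

[9] M. Braverman and A. Rao. 2011. Information equals amortized communication. In *FOCS*.

[10] R. Eldan, J. Lehec, and Y. Shenfeld. 2020. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

[11] M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen. 2017. Distance sensitive Bloom filters without false negatives. In *SODA*.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

[13] J. Håstad and A. Wigderson. 2007. The randomized communication complexity of set disjointness. *Theory of Computing* 3.

[14] P. Indyk and T. Wagner. 2018. Approximate nearest neighbors in limited space. In *COLT*.

[15] B. Kalyanasundaram and G. Schnitger. 1992. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5.

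[16] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30.

[17] J.-M. Lasry and P.-L. Lions. 1986. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.

[18] C. T. Li and V. Anantharam. 2021. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67.

[19] F. Otto and C. Villani. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

[20] A. Rahimi and B. Recht. 2007. Random features for large-scale kernel machines. In *NIPS*.

[21] P. Ram and K. Sinha. 2019. Revisiting kd-tree for nearest neighbor search. In *KDD*.

[22] M. Sağlam and G. Tardos. 2013. On the communication complexity of sparse set disjointness and exists-equal problems. In *FOCS*.
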